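\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\A}{\mathbf{A}_{\mathrm{JNI}}}
\newcommand{\Gb}{\overline{G}}

\title{Information sharing between related networks:\\
a short proof of a corrected bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical models allow a network to be estimated from data on related
networks. Oates, Korkola, Gray and Mukherjee (2014) state that, for an
individual with no data of its own, the mean absolute error of the posterior
edge probabilities converges exponentially fast to $q=1/(1+e^{\lambda})$,
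where $\lambda$ is the strength of the coupling between networks. As printed,
this statement is false for every $0<\lambda<\infty$: the error is never below
$2q(1-q)$. We prove that it converges exponentially fast to $2q(1-q)$, and that
the printed formula is correct once the probabilities are rounded. Both results
hold under the original hypotheses, with the prefactor $2P^2$ of the remainder
reduced to $2$. The proof consists of one affine identity and one application
of the inequality of arithmetic and geometric means.
\end{abstract}

\section{Introduction}

Related individuals, such as a panel of cancer cell lines, often have networks
that are similar but not equal. Joint estimation aims to exploit the
similarity, and it is natural to ask how much can be gained in this way. The
sharpest form of the question concerns an individual on which nothing has been
measured, so that all information comes from the others.

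\citet{Oates} study this question for their joint network inference (JNI)
model. There, $J$ networks on $P$ vertices arise from one latent network by
changing the status of each possible edge with probability
$q=1/(1+e^{\lambda})$. Individual $1$ is unobserved, and its true network
$\overline{G^1}$ is estimated by the matrix $\A^1$ of posterior inclusion
probabilities. Their Theorem (Section 3.4) asserts, under a condition called
joint regularity, that for some $0<\varepsilon<1$
\begin{equation}\label{printed}
\E\biggl[\frac{\|\A^1-\overline{G^1}\|}{P^2}\biggr]=q+f(J),
\qquad f(J)\le 2P^2\varepsilon^{J-1},
\end{equation}
where $\|\cdot\|$ is the entrywise $\ell_1$-norm.

Equation \eqref{printed} cannot be proved, because it is false. Suppose that
$q=1/4$ and that the latent network is known exactly. Each inclusion
probability is then $1/4$ or $3/4$. Its absolute error is $1/4$ if the edge has
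kept its status and $3/4$ otherwise, so the mean error is $3/8$. The value
$1/4$ is obtained only after rounding. Thus either the constant or the
estimator has to change. We treat both options, and our contributions are
these:
\begin{itemize}
\item \emph{Corrected statement.} Equation \eqref{printed} holds for $\A^1$
with $2q(1-q)$ in place of $q$. It holds with the constant $q$ for the rounded
matrix, and also for the inclusion probabilities of the latent network. In each
case $2P^2$ can be replaced by $2$.
\item \emph{Short proof.} The original argument applies Jensen's inequality to
a ratio of likelihoods, introduces an oracle estimator, and compares JNI with
the oracle by repeated triangle inequalities. We need none of these steps. The
error is computed exactly as an affine function of the error for the latent
network, and a three-line estimate bounds the latter.
\item \emph{Examples.} Two small examples locate the faulty steps in the
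original argument and show that the data must follow the model.
\end{itemize}

Our ingredients are classical. The exponential decay of the Bayes risk over a
finite parameter space was studied by \citet{Vajda} and \citet{Hellman}, among
others. The Lemma in Appendix~\ref{app} is the standard bound based on the
coefficient of \citet{Bhattacharyya} [see \citet{Kailath}], and we claim no
novelty for it. The affine map we use is the familiar rule for composing binary
symmetric channels. Rounding inclusion probabilities gives the median
probability model of \citet{Barbieri}, which \citet{OatesMukherjee} use in
their experiments on joint estimation. Closely related models, in which the
perturbed networks are observed directly, are studied by \citet{Lunagomez} and
\citet{Barile}. The model, the regularity condition and the plan of passing
through consistency for the latent network are all due to \citet{Oates}. We
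know of no earlier correction or other proof of their theorem.

Section~\ref{model} sets out the model and states the result.
Section~\ref{examples} contains the examples and Section~\ref{discussion} some
closing comments. The complete proof, which relies on no cited result, is in
Appendix~\ref{app}.

\section{Joint network inference}\label{model}

\subsection{Hierarchical model}

We work in the setting of the original theorem: the prior on the latent network
is flat ($\eta=0$), in-degrees are unrestricted, and the inverse temperature
$0<\lambda<\infty$ is known. Networks are identified with their adjacency
matrices, so they range over $\mathcal{G}=\{0,1\}^{P\times P}$. Put
\[
q=\frac{1}{1+e^{\lambda}}\in\bigl(0,\tfrac12\bigr),\qquad
R_{G,G'}=\frac{e^{-\lambda\|G-G'\|}}{(1+e^{-\lambda})^{P^2}}
=q^{\|G-G'\|}(1-q)^{P^2-\|G-G'\|}.
\]
The true latent network $\Gb$ is uniform on $\mathcal{G}$. Given $\Gb$, the
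pairs $(\overline{G^j},\Y^j)$, $j=1,\dots,J$, are independent and are generated
in two stages. First $\overline{G^j}$ is drawn from $R_{\Gb,\,\cdot}$, which
amounts to flipping each entry of $\Gb$ independently with probability $q$.
Then $\Y^j$ is drawn from the probability density $p(\,\cdot\mid\overline{G^j})$,
taken with respect to a fixed $\sigma$-finite measure. Continuous parameters
have been integrated out, and the form of this density is arbitrary.

Only $\Y=(\Y^2,\dots,\Y^J)$ is observed. Given $\Gb=G$, its components are
independent with density
\[
p_G(y)=\sum_{G'\in\mathcal{G}}R_{G,G'}\,p(y\mid G').
\]
Since $\mathbf{R}$ has positive entries, the densities $p_G$ all vanish on the
same set, which we discard. The posterior distribution of the latent network is
\begin{equation}\label{posterior}
p(G\mid\Y)=\frac{L_G}{\sum_{H\in\mathcal{G}}L_H},\qquad
L_G=\prod_{j=2}^J p_G(\Y^j).
\end{equation}

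\subsection{Estimators}

An estimator is a measurable function $\B$ of $\Y$ with values in
$[0,1]^{P\times P}$. Its risk for individual $1$ is
\[
r(\B)=\E\bigl[\|\B-\overline{G^1}\|/P^2\bigr],
\]
with the expectation taken over all networks and data. The posterior inclusion
probabilities for the latent network and for individual $1$ are
\begin{equation}\label{estimators}
\A=\sum_{G}p(G\mid\Y)\,G,\qquad
\A^1=\sum_{G}p(G\mid\Y)\sum_{G^1}R_{G,G^1}\,G^1 .
\end{equation}
We write $\widehat G^1$ for the network whose edges are the entries of $\A^1$
that exceed $1/2$. Without information sharing, every inclusion probability
would equal $1/2$, and so would the risk.

\subsection{An information sharing bound}

Let $S_{G,H}=\int p(y\mid G)\,p(y\mid H)\,dy$ be the expected score of $G$ when
the individual network is $H$, and let $\mathbf{M}=\mathbf{RSR}$. The condition
of \citet{Oates} is the following.

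\begin{assumption}[Joint regularity]
$M_{G,H}<M_{H,H}$ whenever $G\ne H$.
\end{assumption}

Because $\mathbf{R}$ is symmetric, $M_{G,H}=\int p_G\,p_H$. If $p_G=p_H$ almost
everywhere, then $M_{G,H}=M_{H,H}$. Joint regularity therefore implies that
\begin{equation}\label{distinct}
\text{the densities $p_G$, $G\in\mathcal{G}$, define distinct distributions.}
\end{equation}
This is the only consequence that we use.

\begin{theorem}
Assume joint regularity, or just \eqref{distinct}. Then there is
$0<\varepsilon<1$ such that, for all $J\ge1$,
\begin{align}
r(\A^1)&=2q(1-q)+f_1(J),\label{soft}\\
r(\widehat G^1)&=q+f_2(J),\label{hard}\\
r(\A)&=q+f_3(J),\label{latent}
\end{align}
where $0\le f_k(J)\le 2\varepsilon^{J-1}$ for $k=1,2,3$. Moreover,
$r(\B)\ge q$ for every estimator $\B$.
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app}.
\end{proof}

By \eqref{soft}, the function $f$ in \eqref{printed} satisfies
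$f(J)\ge q(1-2q)>0$ for all $J$. Hence \eqref{printed} fails in every model
that meets its hypotheses. Equations \eqref{hard} and \eqref{latent} show that
it becomes true, with a smaller prefactor, on replacing $\A^1$ by
$\widehat G^1$ or by $\A$. The qualitative conclusions of \citet{Oates} are
unaffected: all three limits lie below the baseline $1/2$, decrease with
$\lambda$, and are approached exponentially fast.

\section{Examples}\label{examples}

\subsection{Directly observed networks}

Let $\Y^j=\overline{G^j}$. Then $\mathbf{S}=\mathbf{I}$, and
$\mathbf{M}=\mathbf{R}^2$ is the transition matrix for independent flips with
probability $2q(1-q)<1/2$. Joint regularity thus holds for every $P$ and
$\lambda$, so this is an explicit counterexample to \eqref{printed}.

The wrong constant enters in Appendix~A of \citet{Oates}, where the oracle
estimator $\sum_{G^1}R_{\Gb,G^1}G^1$ is assigned the same risk as $\Gb$ itself.
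The entries of the oracle are $q$ and $1-q$, and its risk is $2q(1-q)$, whereas
that of $\Gb$ is $q$.

There is a second, independent difficulty. Jensen's inequality is applied to a
function of the form $x/(x+y)$, which is not convex. With $n$ observed
individuals, the resulting bound is
\[
\E[1-p(\Gb\mid\Y)]<|\mathcal{G}|\,\varepsilon_0^{\,n},\qquad
\varepsilon_0=\max_{G\ne H}M_{G,H}/M_{H,H}.
\]
Take $P=1$, $n=2$ and $q=1/20$ in the present example. Then
$\varepsilon_0=19/181$ and the right side is less than $0.023$. However, the
two observations disagree with probability $2q(1-q)$, and the posterior is then
uniform. The left side is therefore at least $q(1-q)=0.0475$.

\subsection{Model misspecification}

One might read $S_{G,H}$ as the expectation of a working likelihood under some
other law for the data. This does not rescue \eqref{printed}: the inequality
$r(\A^1)\ge2q(1-q)$ follows from \eqref{exact} below, whose derivation does not
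require the likelihood to be correct. Nor does joint regularity then suffice
for the corrected statements, as we now show.

Let $P=1$ and let the sample space be $\{1,2,3,4\}$, with working likelihoods
\[
p(\,\cdot\mid0)=(0.6,\,0.3,\,0.1,\,0),\qquad
p(\,\cdot\mid1)=(0.3,\,0.6,\,0,\,0.1).
\]
Let $\Y^j$ actually be uniform on $\{1,4\}$ when $\overline{G^j}=0$, and uniform
on $\{2,3\}$ when $\overline{G^j}=1$. Then $\mathbf{S}$ has diagonal entries
$0.3$ and off-diagonal entries $0.2$. Consequently
$M_{H,H}-M_{G,H}=0.1(1-2q)^2>0$ for $G\ne H$, and joint regularity holds. Yet
\[
\E\biggl[\log\frac{p_0(\Y^j)}{p_1(\Y^j)}\biggm|\Gb=0\biggr]
=\frac{1-2q}{2}\,\log\frac{q(2-q)}{1-q^2}<0,
\]
and symmetrically when $\Gb=1$. By the law of large numbers, the posterior
concentrates on the wrong latent network, an instance of the behavior described
by \citet{Berk}. By \eqref{transfer} and \eqref{exact}, all three risks then
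tend to limits greater than $1/2$.

\section{Discussion}\label{discussion}

The risk for an unobserved individual has two sources: the random flips, which
no data on other individuals can reveal, and uncertainty about the latent
network. Absolute error separates the two exactly, which is why the proof is
short. Posterior probabilities pay for the flips twice, once because the truth
is flipped and once because the estimate is shrunk toward $1/2$. Rounding
removes the second cost.

Condition \eqref{distinct} cannot be weakened. If $p_G=p_H$ almost everywhere
for some $G\ne H$, then any estimator $\B$ has the same law under $\Gb=G$ as
under $\Gb=H$. Since $\|\B-G\|+\|\B-H\|\ge1$, we get
$\E\|\B-\Gb\|\ge2^{-P^2}$ for all $J$. By \eqref{transfer} and \eqref{exact},
none of the three remainders then tends to zero.

As in the original statement, $\varepsilon$ depends on $P$, $\lambda$ and the
likelihood. We take $\varepsilon=\rho^{1/P^2}$, with $\rho$ as in the Lemma,
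which trades rate for a small prefactor. The proof also gives
$f_k(J)\le2^{P^2}\rho^{J-1}$, which is the better bound for large $J$.

\appendix

\section{Proof of Theorem}\label{app}

We first bound the posterior mass that misses the true latent network.

\begin{lemma}
Under \eqref{distinct}, the number $\rho=\max_{G\ne H}\int\sqrt{p_G\,p_H}$ lies
in $(0,1)$, and
\[
2\,\E[1-p(\Gb\mid\Y)]\le 2^{P^2}\rho^{J-1}.
\]
\end{lemma}

\begin{proof}
For $G\ne H$ we have
$0<\int\sqrt{p_G\,p_H}=1-\frac12\int(\sqrt{p_G}-\sqrt{p_H})^2<1$. By
\eqref{posterior} and the inequality $L_G+L_H\ge2\sqrt{L_GL_H}$,
\[
2\,\E\bigl[p(G\mid\Y)\bigm|\Gb=H\bigr]
\le\E\Bigl[\sqrt{L_G/L_H}\Bigm|\Gb=H\Bigr]
=\Bigl(\int\sqrt{p_G\,p_H}\Bigr)^{J-1}\le\rho^{J-1}.
\]
Sum over $G\ne H$ and average over $H$.
\end{proof}

\begin{proof}[Proof of Theorem]
Let $T(b)=q+(1-2q)b$, applied entrywise to matrices. For $b\in[0,1]$ and
$x\in\{0,1\}$, checking the two values of $x$ gives
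\begin{equation}\label{identity}
(1-q)\,|b-x|+q\,|b-(1-x)|\;=\;T(|b-x|)\;=\;|T(b)-x|.
\end{equation}
Write $\ell(\B)=\E[\|\B-\Gb\|/P^2]\in[0,1]$ for the risk of $\B$ as an estimator
of the latent network. The flips that turn $\Gb$ into $\overline{G^1}$ are
independent of $(\Gb,\Y)$, so the first equality in \eqref{identity} yields
\begin{equation}\label{transfer}
r(\B)=T(\ell(\B))=q+(1-2q)\,\ell(\B)\ge q .
\end{equation}
The inner sum in \eqref{estimators} is $T(G)$, so $\A^1=T(\A)$. The second
equality in \eqref{identity} gives $\ell(\A^1)=T(\ell(\A))$, and therefore
\begin{equation}\label{exact}
r(\A^1)=T\bigl(T(\ell(\A))\bigr)=2q(1-q)+(1-2q)^2\,\ell(\A).
\end{equation}
Thus $f_1$ and $f_3$ lie in $[0,\ell(\A)]$, and $f_2$ lies in
$[0,\ell(\widehat G^1)]$.

Each entry of $|\A-\Gb|$ is the posterior mass of the networks that differ from
$\Gb$ in that entry, so it is at most $1-p(\Gb\mid\Y)$. Also, $T(b)>1/2$ exactly
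when $b>1/2$, so $\widehat G^1$ differs from $\Gb$ only in entries where
$|\A-\Gb|\ge1/2$. Hence $\ell(\widehat G^1)\le2\ell(\A)$, and by the Lemma
\[
f_k(J)\le2\,\ell(\A)\le2\,\E[1-p(\Gb\mid\Y)]\le2^{P^2}\rho^{J-1},
\qquad k=1,2,3 .
\]
Finally, $0\le f_k(J)\le1$, so with $\varepsilon=\rho^{1/P^2}$ we obtain
$f_k(J)\le f_k(J)^{1/P^2}\le2\varepsilon^{J-1}$.
\end{proof}

\end{document}
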